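\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\U}{\mathbf U}
\newcommand{\W}{\mathbf W}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ss}{\mathcal S}
\newcommand{\V}{\mathcal V}
\newcommand{\Pc}{\mathcal P}
\newcommand{\hS}{\widehat{\mathcal S}}
\newcommand{\tS}{\widetilde{\mathcal S}}
\allowdisplaybreaks
\numberwithin{equation}{section}

\title{Optimal Batch Sizes for (Conditional) Distance Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

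\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants, how many observations are needed to estimate the conditional distance covariance that serves as a penalty in fair learning. Let the conditioning variable have dimension $r$, let the law have H\"older smoothness $s>0$ in this variable, and let the population value be at most $\sigma^2$. For small $\epsilon$ and $\delta$, the batch size that is necessary and sufficient for accuracy $\epsilon$ with probability $1-\delta$ is of order
\[
\frac{\sigma^2\log(1/\delta)}{\epsilon^2}+\frac{\sqrt{\log(1/\delta)}}{\epsilon^{1+r/(4s)}}.
\]
Our estimator does not need to know $\sigma$. It allows heavy tails, and the conditioning density may vanish or have unbounded support. For $s=2$, this improves the error $n^{-2/(r+4)}$ of Huang and Liu to the optimal $n^{-1/2}+n^{-8/(r+8)}$. We also find the sharp error of their kernel statistic and of the empirical distance covariance.
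\end{abstract}

\section{Introduction}

A predictor satisfies demographic parity when its output is independent of a sensitive attribute, and equalized odds when this independence holds given the true response. Distance covariance (DC) \cite{SRB07} and conditional distance covariance (CDC) \cite{WPH15} vanish exactly in these two situations. Huang and Liu \cite{HL24} therefore use their empirical versions as fairness penalties, and ask how large a batch must be for the empirical value to be reliable.

They answer with two theorems for sub-Gaussian data. For DC, an error above $\epsilon$ has probability at most $3/n+Cn\exp(-c\epsilon\sqrt{n/\log n})$. For CDC with twice differentiable densities, the kernel statistic with bandwidth $h$ is stated to have error at most $\epsilon+Ch^2$, with an exceptional probability of a similar form. Their bandwidth gives the rate $n^{-2/(r+4)}$, where $r$ is the dimension of the conditioning variable. This is slower than $n^{-1/2}$ in every dimension. Neither bound improves when the dependence is weak, as it is for a nearly fair model, and no lower bound is given.

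This paper gives matching upper and lower bounds. Write $\Ss$ for the population CDC and $t=\log(1/\delta)$. There are four contributions.

(1) {\bf We construct a CDC estimator with error of order $\sqrt{\Ss t/n}+t/n+(\sqrt t/n)^{4s/(4s+r)}$.} This is the main result (Theorem \ref{thm:main}). It holds for every smoothness $s>0$, dimension $r$, sample size $n$ and $t\ge2$, under a moment condition in place of sub-Gaussianity.

(2) {\bf We prove that this error is optimal jointly in $n$, $t$ and the size of $\Ss$.} The optimal batch size follows (Theorem \ref{thm:lower} and Corollary \ref{cor:batch}).

(3) {\bf We show that a new estimator is needed.} For $r\ge2$, the best rate of the Gaussian kernel statistic is $n^{-2/(r+2)}$. Its error contains a term $(nh^r)^{-1}$ that is missing from \cite[Theorem 2]{HL24} (Theorem \ref{thm:kernel}).

(4) {\bf We record the sharp tail bound for empirical DC.} This part uses standard tools (Theorem \ref{thm:dc}).

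Bold capitals denote random vectors, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is a Hilbert space norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$, $s$ and the bound $M$ in Definition \ref{def:class}. They may change from line to line, and $\asymp$ means equality up to such constants.

\section{Related Works}

The truncation argument of \cite{HL24} is close to that of Li, Zhong and Zhu \cite{LZZ12}. DC is the norm of a covariance in a Hilbert space, and hence a case of the Hilbert--Schmidt independence criterion \cite{Lyo13,SSGF13}. Ni and Huo \cite{NH24} use this to obtain bounds that are uniform over function classes. Cribeiro-Ramallo, Kalinke and Szab\'o \cite{CKS26} show that the known rate $n^{-1/2}$ for this criterion is minimax optimal at fixed confidence, also for unbounded kernels. The exponent in Theorem \ref{thm:dc} is therefore not new.

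CDC and its kernel statistic are due to Wang et al.\ \cite{WPH15}. Wen et al.\ \cite{WPHW18} use kernel estimates of CDC for feature screening, and Sheng and Sriperumbudur \cite{SS19} study its Hilbert space form. We know of no earlier minimax rate for estimating CDC. Neykov, Balakrishnan and Wasserman \cite{NBW21} treat the different problem of testing conditional independence in total variation. Like them, we bin the conditioning variable and use Poisson sample sizes.

The rate $n^{-1/2}+n^{-4s/(4s+r)}$ is classical for integral functionals of a scalar density \cite{BR88,BM95,Lau96}. The idea of combining several resolutions at low smoothness comes from Kerkyacharian and Picard \cite{KP96} and Robins et al.\ \cite{RLTV08}. These works concern fixed confidence or mean squared error. Taking a median of such estimators over blocks gives the term $(t/n)^{4s/(4s+r)}$, whereas we obtain $(\sqrt t/n)^{4s/(4s+r)}$ and also adapt to $\Ss$. Diakonikolas et al.\ \cite{DGPP18} found a similar $\sqrt t$ dependence in discrete identity testing. Ma, Verchand and Samworth \cite{MVS24} develop the general study of minimax quantiles.

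To obtain the optimal dependence on $t$, we clip a nearly unbiased statistic around a pilot, separately in each bin. Clipping is standard in robust mean estimation, and our pilot uses the intersection of confidence intervals from \cite{DLLO16}, a form of Lepski's method. The lower bound uses Le Cam's two-point method and Ingster's random signs \cite{IS03}. Table \ref{tab} compares the rates.

\begin{table}[ht]
\centering
\caption{Error for CDC at fixed confidence, with bounded $\Y,\Z$ and $s=2$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Result & Error & Root-$n$ range\\
\midrule
Kernel statistic, bound and bandwidth of \cite{HL24} & $n^{-2/(r+4)}$ & none\\
Kernel statistic, best bandwidth (Theorem \ref{thm:kernel}) & $n^{-1/2}+n^{-2/(r+2)}$ & $r\le2$\\
Optimal estimator (Theorems \ref{thm:main} and \ref{thm:lower}) & $\sqrt{\Ss/n}+n^{-8/(r+8)}$ & $r\le8$\\
\bottomrule
\end{tabular}
\end{table}

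\section{Estimating Distance Covariance and Conditional Distance Covariance}

Subsection \ref{sec:def} defines the statistics and the model, Subsection \ref{sec:conv} states the theorems, and Subsection \ref{sec:est} constructs the estimator. The observations $(Y_i,Z_i,U_i)$, $i\le n$, are independent copies of $(\Y,\Z,\U)\in\R^p\times\R^q\times\R^r$, whose law is $P$.

\subsection{Definitions}\label{sec:def}

There are continuous maps $\phi:\R^p\to H_Y$ and $\psi:\R^q\to H_Z$ into separable real Hilbert spaces with
\[
\langle\phi(y),\phi(y')\rangle=|y|+|y'|-|y-y'|,\qquad
\langle\psi(z),\psi(z')\rangle=|z|+|z'|-|z-z'|.
\]
In particular, $\|\phi(y)-\phi(y')\|^2=2|y-y'|$. If $\E(|\Y|+|\Z|)<\infty$, the squared distance covariance is \cite{SRB07,Lyo13}
\begin{equation}\label{eq:dc}
\V^2(\Y,\Z)=\big\|\E[\phi(\Y)\otimes\psi(\Z)]-\E\phi(\Y)\otimes\E\psi(\Z)\big\|^2 .
\end{equation}
The empirical DC $\V_n^2$ is the same quantity for the empirical law.

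\begin{definition}[CDC and its kernel statistic \cite{WPH15,HL24}]
Let $f$ be the density of $\U$, and let $\mathcal D^2(u)$ be \eqref{eq:dc} for the conditional law given $\U=u$. Let $K$ be the standard Gaussian density on $\R^r$, $K_h=h^{-r}K(\cdot/h)$ and $\hat f(u)=n^{-1}\sum_iK_h(U_i-u)$. Let $\mathcal D_n^2(u)$ be \eqref{eq:dc} for the sample with weights proportional to $K_h(U_i-u)$. Then
\[
\Ss=12\,\E\big[f(\U)^4\mathcal D^2(\U)\big],\qquad
\Ss_n=\frac{12}{n}\sum_{l=1}^n\hat f(U_l)^4\mathcal D_n^2(U_l).
\]
For discrete $\U$, the same formula defines $\Ss$, with $f$ the probability mass function.
\end{definition}

Our $\Ss$ is the quantity $\Ss_a$ of \cite{HL24}. It is the integral of a polynomial. Let $\mathcal H=\R\oplus H_Y\oplus H_Z\oplus(H_Y\otimes H_Z)$ and
\[
\W=\big(1,\phi(\Y),\psi(\Z),\phi(\Y)\otimes\psi(\Z)\big),\qquad \|\W\|^2=(1+2|\Y|)(1+2|\Z|).
\]
Set $m(u)=f(u)\E[\W\mid\U=u]$ and $\mu(u)=f(u)\E[\|\W\|^2\mid\U=u]$. For $x=(x_0,x_Y,x_Z,x_{YZ})\in\mathcal H$, put
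\[
G(x)=x_0x_{YZ}-x_Y\otimes x_Z,\qquad F(x)=12x_0\|G(x)\|^2 .
\]
By \eqref{eq:dc}, $\|G(m)\|^2=f^4\mathcal D^2$, so $\Ss=\int F(m(u))\,du$.

\begin{definition}[The model]\label{def:class}
Fix $\Omega=\R^r$ or $\Omega=[0,1]^r$. Let $s>0$, $M\ge1$ and $\kappa=\lceil s\rceil-1$. The class $\Pc(s,M)$ consists of the laws for which $\U$ has a density on $\Omega$ and
\begin{itemize}
\item[1.] $\E\|\W\|^2\le M$, and $\mu\le M$ almost everywhere;
\item[2.] $m$ has a $\kappa$ times continuously differentiable version on $\Omega$ such that $\|\partial^\alpha m(u)-\partial^\alpha m(v)\|\le M|u-v|^{s-\kappa}$ for all multi-indices $\alpha$ of order $\kappa$.
\end{itemize}
\end{definition}

\begin{remark}
Suppose that $\Y$ and $\Z$ are bounded, as in the application in \cite{HL24}. If $f$ and the conditional density have bounded derivatives of orders $0,1,2$, as assumed there, then differentiation under the integral gives $P\in\Pc(2,M)$ for some $M$. For unbounded data the two sets of assumptions are not nested. We allow heavy tails, but our bounds apply after integration in $(y,z)$.
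\end{remark}

\subsection{Convergence in probability and sample size}\label{sec:conv}

\begin{theorem}[Convergence of DC]\label{thm:dc}
Let $(\Y',\Z')$ be an independent copy of $(\Y,\Z)$. Suppose that $\E\exp(|\Y-\Y'|^2/\tau_Y^2)\le2$ and $\E\exp(|\Z-\Z'|^2/\tau_Z^2)\le2$. There is an absolute constant $c>0$ such that, for all $n\ge1$ and $\epsilon>0$,
\[
\PP\big(|\V_n^2-\V^2|>\epsilon\big)\le6\exp\Big(-\frac{cn\epsilon^2}{\tau_Y\tau_Z(\V^2+\epsilon)}\Big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:dc}.\end{proof}

\begin{theorem}[Optimal convergence for CDC]\label{thm:main}
For all $n\ge1$ and $t\ge2$, the estimator $\hS$ of Subsection \ref{sec:est} satisfies, for every $P\in\Pc(s,M)$,
\begin{equation}\label{eq:main}
|\hS-\Ss|\le C\Big(\sqrt{\frac{\Ss t}{n}}+\rho\Big),\qquad
\rho=\frac tn+\Big(\frac{\sqrt t}{n}\Big)^{4s/(4s+r)},
\end{equation}
with probability at least $1-e^{-t}$. Its tuning depends only on $n,t,r,s,M$, and $C$ does not depend on $p$ or $q$.

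If $\U$ takes countably many values and $\E\|\W\|^2\le M$, the same bound holds with $\rho=t/n$ and with $C$ depending only on $M$.
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There are $M_0,c_*>0$, depending only on $r$ and $s$, with the following property. Let $M\ge M_0$, $n\ge1$, $t\ge2$ and $0<\sigma\le1$. For every estimator $\check\Ss$, possibly randomized, there is $P\in\Pc(s,M)$ with $|\Y|=|\Z|=1$ and $\Ss\le\sigma^2$ such that
\begin{equation}\label{eq:lower}
|\check\Ss-\Ss|\ge c_*\min\Big\{\sigma^2,\ \sigma\sqrt{\frac tn}+\Big(\frac{\sqrt t}{n}\Big)^{4s/(4s+r)}\Big\}
\end{equation}
with probability greater than $e^{-t}$. The same holds for estimating $\V^2$ under $\V^2\le\sigma^2$, with right-hand side $c_*\min\{\sigma^2,\sigma\sqrt{t/n}\}$.
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

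Since $\min\{\sigma^2,t/n\}\le\sigma\sqrt{t/n}$, the projection of $\hS$ onto $[0,\sigma^2]$ attains \eqref{eq:lower} up to a constant, for all $n$, $t$ and $\sigma$. Theorem \ref{thm:dc} is sharp in the same sense. The kernel statistic behaves differently.

\begin{theorem}[Convergence of the kernel statistic]\label{thm:kernel}
Let $\Omega=\R^r$, $n\ge3$ and $n^{-1/r}\le h\le1$.
\begin{itemize}
\item[(i)] If $P\in\Pc(2,M)$ and $\|\W\|\le M$, then for $t\ge2$, with probability at least $1-e^{-t}-2ne^{-nh^r}$,
\[
|\Ss_n-\Ss|\le C\Big(h^2+\frac1{nh^r}+\sqrt{\frac tn}\Big).
\]
\item[(ii)] Let $\Y,\Z$ be bounded and nonconstant, and let $\U\sim N(0,I_r)$ be independent of $(\Y,\Z)$. If $\Y$ and $\Z$ are independent, then $\Ss=0$ and $\PP(\Ss_n\ge c/(nh^r))\ge c$. If they are dependent, then $\Ss-\Ss_n\ge ch^2-C((nh^r)^{-1}+n^{-1/2})$ with probability at least $1/2$. Here $c$ and $C$ depend on the law, but not on $n$ or $h$.
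\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:kernel}.\end{proof}

Let $r\ge2$, and let $B$ be a large constant. Apply the first case of (ii) when $h\le Bn^{-1/(r+2)}$, and the second otherwise. No bandwidth in the stated range then gives a worst-case error of smaller order than $n^{-2/(r+2)}$, and (i) attains this order. For $r\ge3$, it is polynomially worse than \eqref{eq:main}.

\begin{remark}
Theorem 2 of \cite{HL24} allows any $h\to0$ with $nh^r\to\infty$, and it fails in that generality. In the independent case of (ii), take $r=1$, smooth densities, $h=(\log n)/n$ and $\epsilon=n^{-1/4}$. That theorem would give $\Ss_n\le n^{-1/4}+Ch^2$ with probability tending to one, whereas $\PP(\Ss_n\ge c/\log n)\ge c$. For the bandwidth actually used in \cite{HL24}, the missing term is of smaller order than $h^2$.
\end{remark}

\subsection{The estimator and its matrix form}\label{sec:est}

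Call $k$ \emph{admissible} if $k=2^{jr}$ for an integer $j\ge0$. The \emph{$k$-cells} are the dyadic cubes of volume $1/k$ that partition $\Omega$. Let $\Pi_k(u,v)$ be the kernel of the orthogonal projection in $L^2(\Omega)$ onto the functions that are polynomials of degree at most $\kappa$ on each $k$-cell. It vanishes unless $u$ and $v$ share a cell, and $|\Pi_k|\le Ck$. Write $m_k=\Pi_km$.

If $t>n/40$, set $\hS=0$. Otherwise put $\lambda=n/40$, and let
\begin{equation}\label{eq:k}
k=\text{the least admissible number that is at least }\max\{t,(n^2/t)^{r/(4s+r)}\}.
\end{equation}
A \emph{$\lambda$-sample} consists of a Poisson$(\lambda)$ number of independent observations. Given five independent $\lambda$-samples, define
\[
\hat m_k^{(i)}(u)=\frac1\lambda\sum_{l\in\text{sample }i}\Pi_k(u,U_l)W_l,\qquad i=1,\dots,5.
\]
Let $T$ be the bounded symmetric $5$-linear form with $T(x,\dots,x)=F(x)$. The constants $a$ and $c_1$ below are fixed in Appendix \ref{app:main}.

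\paragraph{Dense case, $k\le\lambda$.}
The \emph{bins} are the $k$-cells. For a bin $Q$, set
\begin{equation}\label{eq:dense}
\Theta_Q=\int_QT\big(\hat m_k^{(1)},\dots,\hat m_k^{(5)}\big)\,du.
\end{equation}
A pilot $\tS_Q$ is computed from five further $\lambda$-samples. Put $\lambda_j=\lambda/(2j-1)$, and let $J$ be the largest $j$ with $\lambda_j\ge k$. For each $j\le J$, assign the observations independently and uniformly to $2j-1$ blocks. Each block consists of five $\lambda_j$-samples, and gives a copy of \eqref{eq:dense} with $\lambda_j$ in place of $\lambda$. Let $\xi_j$ be the square root of the positive part of the median of these copies, and put $\xi_{J+1}=0$. Define
\[
I_j=\{x\ge0:|x-\xi_j|\le a\lambda_j^{-1/2}\},\qquad 1\le j\le J+1.
\]
Take the least $j$ for which $I_j\cap\dots\cap I_{J+1}$ is nonempty. Let $\tilde\xi$ be the least point of this intersection, and set $\tS_Q=\tilde\xi^2$.

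\paragraph{Sparse case, $k>\lambda$.}
Let $k_0$ be the largest admissible number not above $\lambda$, let $k_1$ be the least admissible number not below $\sqrt{k_0k}$, and let $k_2=k$. The bins are the $k_0$-cells. Put $\hat\Delta_0^{(i)}=\hat m_{k_0}^{(i)}$ and $\hat\Delta_j^{(i)}=\hat m_{k_j}^{(i)}-\hat m_{k_{j-1}}^{(i)}$ for $j=1,2$. Let $\mathcal J$ be the set of $\mathbf j\in\{0,1,2\}^5$ whose four smallest entries sum to at most $2$. Set
\begin{equation}\label{eq:sparse}
\Theta_Q=\sum_{\mathbf j\in\mathcal J}\int_QT\big(\hat\Delta_{j_1}^{(1)},\dots,\hat\Delta_{j_5}^{(5)}\big)\,du,\qquad \tS_Q=0.
\end{equation}

\paragraph{Clipping.}
In both cases, for $\gamma>0$, let $\hS_{Q,\gamma}$ be the point of $[\tS_Q-1/\gamma,\tS_Q+1/\gamma]$ nearest to $\Theta_Q$. Put $\hS_\gamma=\sum_Q\hS_{Q,\gamma}$. Bins without observations contribute zero, so this sum is finite. The final, randomized estimator is obtained in three steps.
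\begin{enumerate}
\item Draw twenty independent Poisson$(\lambda)$ counts, and cut consecutive samples of these sizes from the data. If their total exceeds $n$, return $0$.
\item From the first ten samples, compute $\hS_{\gamma_1}$ with $\gamma_1=c_1t/\rho$. Set $\hat\sigma^2=(\hS_{\gamma_1})_++\rho$.
\item From the last ten samples, compute and return $\hS=\hS_{\gamma_2}$ with $\gamma_2=c_1t/(\rho+\hat\sigma\sqrt{t/n})$.
\end{enumerate}
For discrete $\U$, use the dense case with $k=1$ and $\rho=t/n$. The bins are then the values of $\U$, integrals are taken against counting measure, and $\Pi_1$ is the identity.

All integrands are piecewise polynomials in $u$. The next proposition evaluates them from distance matrices alone.

\begin{proposition}\label{prop:matrix}
Let $D^Y,D^Z$ be the distance matrices of $N$ observations, and let $x^i=\sum_la_{il}W_l$ with $a_i\in\R^N$. Define
\[
L(v,w)=\tfrac12\big\{\operatorname{diag}\big((\mathbf 1^\top w)v+(\mathbf 1^\top v)w\big)-vw^\top-wv^\top\big\}.
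\]
Then $T(x^1,\dots,x^5)$ is the average, over permutations of $a_1,\dots,a_5$, of
\[
12(\mathbf 1^\top a_5)\operatorname{tr}\big\{L(a_1,a_2)D^YL(a_3,a_4)D^Z\big\}.
\]
\end{proposition}
\begin{proof}
The symmetric bilinear map associated with $G$ sends $(x^1,x^2)$ to $\sum_{l,l'}L(a_1,a_2)_{ll'}\phi(Y_l)\otimes\psi(Z_{l'})$. The inner product of two such tensors is the displayed trace with the Gram matrices of $\phi$ and $\psi$ in place of $D^Y$ and $D^Z$. Each $L$ is symmetric and $L\mathbf 1=0$, so the Gram matrices can be replaced by $-D^Y$ and $-D^Z$.
\end{proof}

\section{Batch Sizes in the Fair Classification Problem}

For equalized odds, $\Y$ is the prediction, $\Z$ is the sensitive attribute, and $\U$ is the true response. The batch size needed to measure the penalty of a fixed predictor is as follows.

\begin{corollary}\label{cor:batch}
Let $M\ge M_0$, $0<\sigma\le1$, $0<\epsilon<\min\{c_*,1\}\sigma^2$ and $0<\delta\le e^{-2}$. Let $n^*$ be the least $n$ for which some estimator has error at most $\epsilon$, with probability at least $1-\delta$, for every $P\in\Pc(s,M)$ with $\Ss\le\sigma^2$. Then
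\[
n^*\asymp\frac{\sigma^2\log(1/\delta)}{\epsilon^2}+\frac{\sqrt{\log(1/\delta)}}{\epsilon^{1+r/(4s)}}.
\]
\end{corollary}
\begin{proof}
Take $t=\log(1/\delta)$. Since $t/\epsilon\le\sigma^2t/\epsilon^2$, a large multiple of the displayed size makes the bound \eqref{eq:main} at most $\epsilon$. Conversely, \eqref{eq:lower} and $\epsilon<c_*\sigma^2$ force $\sigma\sqrt{t/n}\le\epsilon/c_*$ and $(\sqrt t/n)^{4s/(4s+r)}\le\epsilon/c_*$.
\end{proof}

The dependence on $\Ss$ also allows one to certify near fairness. Consider $N$ predictors that are trained independently of the batch and satisfy the assumptions of Theorem \ref{thm:main}. Take $t=\log(N/\delta)$. A union bound and $C\sqrt{\Ss t/n}\le\Ss/2+C^2t/(2n)$ show that, with probability at least $1-\delta$, all of them satisfy
\[
\tfrac23\hS-C\rho\le\Ss\le2\hS+C\rho .
\]
For class labels, $\rho=\log(N/\delta)/n$, whatever the number of classes.

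\section{Conclusion}

We have found the optimal batch size for CDC as a function of accuracy, confidence and strength of dependence. The Gaussian kernel statistic does not attain it when $s=2$ and $r\ge3$. The results are theoretical, and the constants have not been optimized. The estimator uses $s$, $M$ and $\delta$. Adaptation to these parameters, and bounds that are uniform over infinite classes of predictors, are not treated here.

\begin{thebibliography}{WPHW18}
\small
\bibitem[BM95]{BM95} L. Birg\'e and P. Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.}, 23:11--29, 1995.
\bibitem[BR88]{BR88} P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50:381--393, 1988.
\bibitem[CKS26]{CKS26} J. Cribeiro-Ramallo, F. Kalinke and Z. Szab\'o. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.
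\bibitem[Com15]{Com15} R. Combes. An extension of McDiarmid's inequality. arXiv:1511.05240, 2015.
\bibitem[DGPP18]{DGPP18} I. Diakonikolas, T. Gouleakis, J. Peebles and E. Price. Sample-optimal identity testing with high probability. In \emph{ICALP}, 2018.
\bibitem[DLLO16]{DLLO16} L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44:2695--2725, 2016.
\bibitem[HL24]{HL24} R. Huang and H. Liu. Fairness via independence: a (conditional) distance covariance framework. arXiv:2412.00720, 2024.
\bibitem[IS03]{IS03} Yu. Ingster and I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[KP96]{KP96} G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.}, 24:485--507, 1996.
\bibitem[Lau96]{Lau96} B. Laurent. Efficient estimation of integral functionals of a density. \emph{Ann. Statist.}, 24:659--681, 1996.
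\bibitem[Lyo13]{Lyo13} R. Lyons. Distance covariance in metric spaces. \emph{Ann. Probab.}, 41:3284--3305, 2013.
\bibitem[LZZ12]{LZZ12} R. Li, W. Zhong and L. Zhu. Feature screening via distance correlation learning. \emph{J. Amer. Statist. Assoc.}, 107:1129--1139, 2012.
\bibitem[MS99]{MS99} V. Maz'ya and T. Shaposhnikova. On pointwise interpolation inequalities for derivatives. \emph{Math. Bohem.}, 124:131--148, 1999.
\bibitem[MVS24]{MVS24} T. Ma, K. Verchand and R. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.
\bibitem[NBW21]{NBW21} M. Neykov, S. Balakrishnan and L. Wasserman. Minimax optimal conditional independence testing. \emph{Ann. Statist.}, 49:2151--2177, 2021.
\bibitem[NH24]{NH24} Y. Ni and X. Huo. A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051, 2024.
\bibitem[Pin94]{Pin94} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.
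\bibitem[RLTV08]{RLTV08} J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.
\bibitem[SRB07]{SRB07} G. Sz\'ekely, M. Rizzo and N. Bakirov. Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.}, 35:2769--2794, 2007.
\bibitem[SS19]{SS19} T. Sheng and B. Sriperumbudur. On distance and kernel measures of conditional independence. arXiv:1912.01103, 2019.
\bibitem[SSGF13]{SSGF13} D. Sejdinovic, B. Sriperumbudur, A. Gretton and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Ann. Statist.}, 41:2263--2291, 2013.
\bibitem[WPH$^+$15]{WPH15} X. Wang, W. Pan, W. Hu, Y. Tian and H. Zhang. Conditional distance correlation. \emph{J. Amer. Statist. Assoc.}, 110:1726--1734, 2015.
\bibitem[WPHW18]{WPHW18} C. Wen, W. Pan, M. Huang and X. Wang. Sure independence screening adjusted for confounding covariates with ultrahigh dimensional data. \emph{Statist. Sinica}, 28:293--317, 2018.
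\end{thebibliography}

\appendix

\section{Auxiliary lemmas}

We use two standard facts about a $\lambda$-sample. Its restrictions to disjoint sets are independent, also after independent marks are attached to the observations. For a square integrable, Hilbert-valued function $g$, the sum of $g$ over the sample has mean $\lambda\E g$, and its expected squared distance from this mean is $\lambda\E\|g\|^2$.

\begin{lemma}[Cf.\ \cite{Pin94}]\label{lem:hilbert}
Let $X_1,\dots,X_n$ be i.i.d.\ in a separable Hilbert space, with $\E\exp(\|X_1\|^2/\tau^2)\le2$. Then $\PP(\|n^{-1}\sum_iX_i-\E X_1\|>x)\le2\exp(-cnx^2/\tau^2)$ for all $x>0$, where $c$ is absolute.
\end{lemma}
\begin{proof}
Convexity of $z\mapsto\cosh\sqrt z$ gives $\frac12(\cosh\|v+w\|+\cosh\|v-w\|)\le\cosh\|v\|\cosh\|w\|$. Symmetrize with independent copies $X_i'$ and random signs, and apply this inequality $n$ times. For every $\gamma>0$,
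\[
\E\cosh\Big(\gamma\Big\|\sum_i(X_i-\E X_i)\Big\|\Big)\le\big(\E\cosh(\gamma\|X_1-X_1'\|)\big)^n\le e^{Cn\gamma^2\tau^2}.
\]
Apply Markov's inequality and optimize in $\gamma$.
\end{proof}

\begin{lemma}\label{lem:basic}
Under condition 1 of Definition \ref{def:class}, almost everywhere,
\[
f\le\|m\|\le\mu\le M,\qquad 0\le F(m)\le C\mu,\qquad \|\nabla F(m)\|^2\le CF(m).
\]
\end{lemma}
\begin{proof}
The first chain holds because $f$ is a coordinate of $m$ and $\|\W\|\ge1$. The second follows from $F(m)\le C\|m\|^5$. By Jensen's inequality, $\|G(m)\|\le\|m\|^2\le f\mu\le Mf$. Hence
\[
\|\nabla F(m)\|\le12\|G(m)\|^2+Cf\|G(m)\|\|m\|\le Cf\|G(m)\|.
\]
Square this and use $f\le M$.
\end{proof}

Write $\Ss_Q=\int_QF(m)$. The next lemma shows that the bias is quadratic in the approximation error, and summable over all cells even when $\Omega=\R^r$. Its derivative estimate is a pointwise interpolation inequality of the type in \cite{MS99}.

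\begin{lemma}\label{lem:bias}
For $P\in\Pc(s,M)$ there is a function $\omega$ with $\mu\le\omega\le C$ almost everywhere and $\int\omega\le C$, such that for every admissible $k$ and every $k$-cell $Q$,
\[
\sup_Q\|m_k-m\|\le Ck^{-s/r},\qquad
\Big|\int_QF(m_k)-\Ss_Q\Big|\le Ck^{-2s/r}\omega_Q,\qquad\text{where }\omega_Q=\int_Q\omega .
\]
\end{lemma}
\begin{proof}
Let $A(u)$ be the supremum of the averages of $\|m\|$ over axis-parallel cubes in $\Omega$ that contain $u$. Then $0<A\le M$, $\|m\|\le A$ and $\|m_k\|\le CA$. The Hardy--Littlewood maximal inequality gives $\int A^3\le C\int\|m\|^3\le C$. Take $\omega=\mu+A^3$.

Put $h=k^{-1/r}$. Choose $u\in Q$ with $A(u)^3\le k\int_QA^3$, and let $\Lambda$ be the Taylor polynomial of $m$ of degree $\kappa$ at $u$. Then $\|m(v)-\Lambda(v)\|\le C|v-u|^s$. Since $\Pi_k$ reproduces $\Lambda$ on $Q$ and is bounded in the supremum norm, the first assertion follows.

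Let $\ell=(A(u)/M)^{1/s}\in(0,1]$, and take a cube in $\Omega$ of side $\ell$ that contains $u$. The average of $\|\Lambda\|$ over it is at most $A(u)+C\ell^s\le C\ell^s$. Apply scaling and equivalence of norms to the scalar polynomials $\langle\Lambda,x\rangle$ with $\|x\|=1$. This gives
\[
\|\partial^\alpha m(u)\|\le C\ell^{s-|\alpha|}\quad(|\alpha|\le\kappa),
\qquad\text{and hence}\qquad
\sup_Q(\|\Lambda\|+\|m\|)\le C\max\{\ell,h\}^s.
\]
We claim that $g=\nabla F(m)$ has a polynomial approximation $g_0$ of degree at most $\kappa$ with
\begin{equation}\label{eq:g}
\int_Q\|g-g_0\|\le Ch^s\int_QA^3 .
\end{equation}
If $\ell<h$, take $g_0=0$, since $\|g\|\le C\|m\|^4\le Ch^sA^3$ on $Q$. Now let $\ell\ge h$. The map $\nabla F$ is a homogeneous quartic, so $\|g-\nabla F(\Lambda)\|\le C\ell^{3s}h^s$ on $Q$. As a polynomial in $v-u$, the function $\nabla F(\Lambda(v))$ has coefficients of norm at most $C\ell^{4s-j}$ in degree $j$. Let $g_0$ be its part of degree at most $\kappa$. Every other term has $j\ge s$, so on $Q$ it is at most $C\ell^{4s}(h/\ell)^j\le C\ell^{3s}h^s$. Since $\ell^{3s}/k\le\int_QA^3$, this proves \eqref{eq:g}.

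By orthogonality, $\int_Q\langle g_0,m_k-m\rangle=0$. Thus \eqref{eq:g} gives $|\int_Q\langle g,m_k-m\rangle|\le Ch^{2s}\omega_Q$. Finally,
\[
|F(m_k)-F(m)-\langle g,m_k-m\rangle|\le C(\|m\|+\|m_k\|)^3\|m_k-m\|^2\le Ch^{2s}A^3,
\]
and integration over $Q$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:dc}}\label{app:dc}

Both $\V^2$ and $\V_n^2$ scale linearly in $\Y$ and in $\Z$, so assume $\tau_Y=\tau_Z=1$. Put $\phi_i=\phi(Y_i)-\E\phi(\Y)$ and $A_i=\E[|Y_i-\Y'|\mid Y_i]$, with $\Y'$ independent of the sample. Define $\psi_i$ and $B_i$ in the same way from $Z_i$. Jensen's inequality gives $\|\phi_i\|^2\le2A_i$ and $\E e^{A_i^2}\le2$, and likewise for $\psi_i,B_i$. Hence Lemma \ref{lem:hilbert} applies, with an absolute $\tau$, to each of $\phi_i$, $\psi_i$, $\phi_i\otimes\psi_i$ and $A_i+B_i$.

By \eqref{eq:dc},
\[
|\V_n-\V|\le\Big\|\frac1n\sum_i\phi_i\otimes\psi_i-\E[\phi_1\otimes\psi_1]\Big\|+\Big\|\frac1n\sum_i\phi_i\Big\|\,\Big\|\frac1n\sum_i\psi_i\Big\|.
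\]
Use the thresholds $x/2$, $\sqrt{x/2}$ and $\sqrt{x/2}$ for the three norms. For $x\le4$, this gives
\begin{equation}\label{eq:root}
\PP(|\V_n-\V|>x)\le6e^{-cnx^2}.
\end{equation}
By Cauchy--Schwarz, $\V_n\le n^{-1}\sum_i(A_i+B_i)$ and $\V\le\E(A_1+B_1)\le2$. For $x>4$, the event in \eqref{eq:root} therefore forces $n^{-1}\sum_i(A_i+B_i)$ to exceed its mean by $x/2$. So \eqref{eq:root} holds for all $x>0$. Finally, $|\V_n^2-\V^2|>\epsilon$ implies $|\V_n-\V|>\epsilon/(2\sqrt{\V^2+\epsilon})$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Lemma \ref{lem:basic} gives $\Ss\le C$, which settles the case $t>n/40$. Assume from now on that $2\le t\le\lambda$, and put $b=k^{-2s/r}$. The choice \eqref{eq:k} gives
\begin{equation}\label{eq:tuning}
b\le\rho,\qquad b\le\frac{\sqrt{kt}}n\le\frac kn,\qquad \frac k{n^2}\le\frac{C\rho^2}t,\qquad k\le Cn^2 .
\end{equation}
For each bin $Q$, let
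\[
v_Q=\frac{\Ss_Q}\lambda+\frac{k\omega_Q}{\lambda^2}.
\]
We often use $\Ss_Q\le C\omega_Q$ and $\omega_Q\le C\operatorname{vol}(Q)$. We first deduce the theorem from Lemma \ref{lem:mgf} below, and then prove the lemmas.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Extend the data to an infinite i.i.d.\ sequence, so that the twenty samples always exist and are independent $\lambda$-samples. Their total size $N$ is Poisson$(n/2)$, and $\PP(N>n)\le2^{-n}\E2^N\le e^{-n/6}\le e^{-6t}$. Outside this event, the extension does not change the estimator.

For fixed $\gamma$, the errors $\hS_{Q,\gamma}-\Ss_Q$ are independent over the bins. Multiply the bounds of Lemma \ref{lem:mgf}, using Fatou's lemma if there are infinitely many bins. By \eqref{eq:tuning}, for $0<\gamma\le c_0\lambda$,
\[
\E e^{\pm\gamma(\hS_\gamma-\Ss)}\le\exp\Big\{C\gamma\rho+C\gamma^2\Big(\frac\Ss n+\frac{\rho^2}t\Big)\Big\}.
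\]
Markov's inequality gives a constant $C_1$ such that, with probability at least $1-2e^{-3t}$,
\begin{equation}\label{eq:gamma}
|\hS_\gamma-\Ss|\le C_1\Big(\rho+\frac{\gamma\Ss}n+\frac{\gamma\rho^2}t+\frac t\gamma\Big).
\end{equation}
Choose $c_1=\min\{c_0/40,1/(2C_1)\}$. Since $\rho\ge t/n$, we have $\gamma_2\le\gamma_1\le c_1n\le c_0\lambda$.

For $\gamma=\gamma_1$, \eqref{eq:gamma} gives $|\hS_{\gamma_1}-\Ss|\le\Ss/2+C\rho$, and hence $\hat\sigma^2\asymp\Ss+\rho$. On this event,
\[
\frac{\gamma_2\Ss}n\le c_1\frac{\Ss}{\hat\sigma}\sqrt{\frac tn}\le C\sqrt{\frac{\Ss t}n},\qquad
\frac{\gamma_2\rho^2}t\le c_1\rho,\qquad
\frac t{\gamma_2}\le C\Big(\rho+\sqrt{\frac{\Ss t}n}\Big).
\]
Condition on the first ten samples, and apply \eqref{eq:gamma} to the last ten with $\gamma=\gamma_2$. This proves \eqref{eq:main}, with failure probability at most $4e^{-3t}+e^{-6t}\le e^{-t}$.

For discrete $\U$, we have $\sum_u\mu(u)\le M$, so Lemma \ref{lem:basic} applies. Here $k=1$ and $m_k=m$. Thus the conclusions of Lemma \ref{lem:bias} hold with $\omega=\mu$ and zero right-hand sides, and \eqref{eq:tuning} holds with $b=0$ and $\rho=t/n$. The proofs for the dense case use nothing else about the model.
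\end{proof}

\begin{lemma}\label{lem:moments}
For every bin, $|\E\Theta_Q-\Ss_Q|\le Cb\omega_Q$ and $\E(\Theta_Q-\Ss_Q)^2\le Cv_Q$. In the dense case, this remains true when $\lambda$ is replaced by any $\lambda'\in[k,\lambda]$ in both $\Theta_Q$ and $v_Q$.
\end{lemma}
\begin{proof}
\emph{Dense case.} By independence, $\E\Theta_Q=\int_QF(m_k)$, so Lemma \ref{lem:bias} bounds the bias. Write $\hat m_k^{(i)}=m_k+\eta_i$. For $u\in Q$,
\[
\E\|\eta_i(u)\|^2=\frac1{\lambda'}\int_Q\Pi_k(u,v)^2\mu(v)\,dv\le\beta^2:=\frac{Ck^2\omega_Q}{\lambda'}.
\]
Here $\beta\le C$, because $k\omega_Q\le C$ and $k\le\lambda'$. Expand $\Theta_Q-\E\Theta_Q$ by multilinearity. By independence and Minkowski's inequality, a term with at least two factors $\eta_i$ has $L^2$ norm at most $C\beta^2/k$. Its second moment is therefore at most $Ck\omega_Q/\lambda'^2$.

A term with one such factor equals $\frac15\int_Q\langle\nabla F(m_k),\eta_i\rangle$. Lemmas \ref{lem:basic} and \ref{lem:bias} give $\|\nabla F(m_k)\|^2\le C(F(m)+b)$. By Cauchy--Schwarz, the second moment of this term is at most
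\[
C\Big(\Ss_Q+\frac bk\Big)\frac{\beta^2}k\le C\,\frac{\Ss_Q+b\omega_Q}{\lambda'}.
\]
Since $b\le k/\lambda'$, both $b\omega_Q/\lambda'$ and the squared bias are at most $Ck\omega_Q/\lambda'^2$.

\emph{Sparse case: bias.} Put $\Delta_j=\E\hat\Delta_j^{(1)}$. In the supremum norm,
\[
\|\Delta_0\|\le C,\qquad\|\Delta_1\|\le Ck_0^{-s/r},\qquad\|\Delta_2\|\le Ck_1^{-s/r}.
\]
Also $\int_Q\|\Delta_j\|\le C\int_Q\|m\|\le C\omega_Q$. If the sum in \eqref{eq:sparse} ran over all of $\{0,1,2\}^5$, its mean would be $\int_QF(m_k)$. By Lemma \ref{lem:bias}, summed over the $k$-cells in $Q$, this is within $Cb\omega_Q$ of $\Ss_Q$.

An index outside $\mathcal J$ has either four nonzero entries, or two entries equal to $2$ and a third nonzero entry. Bound one of the remaining factors in $L^1(Q)$, and all other factors in the supremum norm. The mean of the omitted term is then at most
\[
C\big\{k_0^{-4s/r}+(k_0k_1^2)^{-s/r}\big\}\omega_Q
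\]
in absolute value. Since $k_0\asymp n$, \eqref{eq:tuning} gives $k_0^4\ge ck^2$ and $k_0k_1^2\ge k_0^2k\ge ck^2$. So the last display is at most $Cb\omega_Q$.

\emph{Sparse case: second moment.} The set $\mathcal J$ is closed under decreasing an entry. Hence $\Theta_Q$ is a linear combination, with absolute coefficients, of the integrals
\[
\Gamma_{\mathbf j}=\int_QT\big(\hat m^{(1)}_{k_{j_1}},\dots,\hat m^{(5)}_{k_{j_5}}\big),\qquad\mathbf j\in\mathcal J.
\]
By symmetry, assume that $j_1$ is a largest entry, so $j_2+\dots+j_5\le2$. Let $N_j^{(i)}(u)$ be $k_j/\lambda$ times the sum of $\|W_l\|$ over the observations of sample $i$ in the $k_j$-cell of $u$. Then
\[
\|\hat m_{k_j}^{(i)}(u)\|\le CN_j^{(i)}(u),\qquad
\E N_j^{(i)}(u)^2\le M^2+\frac{Mk_j}\lambda\le C\Big(\frac k\lambda\Big)^{j/2}.
\]
The product $H=\prod_{i=2}^5N_{j_i}^{(i)}$ therefore satisfies $\E H(u)^2\le Ck/\lambda$. It is constant on $k_{j_1}$-cells, so
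\[
|\Gamma_{\mathbf j}|\le C\int_QN_{j_1}^{(1)}H=\frac C\lambda\sum_{l\in\text{sample }1,\ U_l\in Q}\|W_l\|H(U_l).
\]
Condition on samples $2,\dots,5$ and use Cauchy--Schwarz. Since $\omega_Q\le C/\lambda$,
\[
\E\Gamma_{\mathbf j}^2\le C\,\E\Big[\Big(\int_QH\mu\Big)^2+\frac1\lambda\int_QH^2\mu\Big]
\le C\Big(\omega_Q+\frac1\lambda\Big)\int_Q\E[H^2]\,\mu\le\frac{Ck\omega_Q}{\lambda^2}.
\]
Together with $\Ss_Q^2\le C\Ss_Q/\lambda$, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:pilot}
For a sufficiently large constant $a$, each bin has a random integer $X\ge0$ such that
\[
|\tS_Q-\Ss_Q|\le C\Big(\sqrt{\frac{\Ss_Q(X+1)}\lambda}+\frac X\lambda\Big),\qquad
\PP(X=j)\le e^{-2j}\min\{1,\lambda^2v_Q\}\quad(j\ge1).
\]
\end{lemma}
\begin{proof}
In the sparse case, take $X=0$, since $\Ss_Q\le C/\lambda$. In the dense case, put $\xi=\sqrt{\Ss_Q}$. Since $\xi^2\le C/k$ and $\lambda_{J+1}<k$, we have $\xi\in I_{J+1}$ for large $a$.

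If $|\sqrt{\theta_+}-\xi|>z>0$, then $|\theta-\xi^2|>z\max\{z,\xi\}$. Take $z=a\lambda_j^{-1/2}$ with $a\ge1$. By Lemma \ref{lem:moments} and Chebyshev's inequality, the value $\theta$ from one block at level $j$ satisfies $|\sqrt{\theta_+}-\xi|>z$ with probability at most
\[
\frac{C(\lambda_j\xi^2+k\omega_Q)}{a^2\max\{a^2,\lambda_j\xi^2\}}\le\frac C{a^2}\min\{1,\lambda^2v_Q\}.
\]
Choose $a$ so that this is at most $p_0=(4e^2)^{-1}\min\{1,\lambda^2v_Q\}$. The event $\xi\notin I_j$ requires at least $j$ failures among $2j-1$ independent blocks, so its probability is at most $(4p_0)^j$. Let $X$ be the largest $j$ with $\xi\notin I_j$, or $0$ if there is none. The probability bound follows.

The intervals $I_{X+1},\dots,I_{J+1}$ all contain $\xi$. Hence $\tilde\xi\in I_{X+1}$, and $|\tilde\xi-\xi|\le2a\sqrt{(2X+1)/\lambda}$. If $X\ge1$, the error bound follows from $|\tilde\xi^2-\xi^2|\le2\xi|\tilde\xi-\xi|+|\tilde\xi-\xi|^2$. If $X=0$, then $\tilde\xi$ is the least point of a set containing $\xi$. So $\tilde\xi\le\xi$, and $|\tilde\xi^2-\xi^2|\le2\xi|\tilde\xi-\xi|$ gives the bound.
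\end{proof}

\begin{lemma}\label{lem:mgf}
There is $c_0>0$ such that, for every bin and every $0<\gamma\le c_0\lambda$,
\[
\E e^{\pm\gamma(\hS_{Q,\gamma}-\Ss_Q)}\le\exp\big(C\gamma b\omega_Q+C\gamma^2v_Q\big).
\]
\end{lemma}
\begin{proof}
The variables $x=\Theta_Q-\Ss_Q$ and $d=\tS_Q-\Ss_Q$ are independent. The error $y=\hS_{Q,\gamma}-\Ss_Q$ is the point of $[d-1/\gamma,d+1/\gamma]$ nearest to $x$.

If $\gamma|d|\le1/2$, this interval contains $[-1/(2\gamma),1/(2\gamma)]$. Thus
\[
\gamma|y|\le3/2,\qquad|y|\le|x|,\qquad|y-x|\le|x|\,\mathbb I(\gamma|x|>1/2)\le2\gamma x^2.
\]
Since $e^z\le1+z+z^2$ for $|z|\le3/2$, we get $e^{\pm\gamma y}\le1\pm\gamma x+3\gamma^2x^2$. If $\gamma|d|>1/2$, then $|y|\le3|d|$, so $e^{\pm\gamma y}\le4\gamma^2d^2e^{3\gamma|d|}$. By independence,
\begin{equation}\label{eq:mgf}
\E e^{\pm\gamma y}\le1+\gamma|\E x|+3\gamma^2\E x^2+4\gamma^2\E\big[d^2e^{3\gamma|d|}\big].
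\end{equation}
For small $c_0$, Lemma \ref{lem:pilot} gives
\[
3\gamma|d|\le\frac{C\gamma^2\Ss_Q}\lambda+\frac{X+1}2+\frac{C\gamma X}\lambda\le C\gamma^2v_Q+X+1,
\]
and
\[
\E[d^2e^X]\le\frac{C\Ss_Q}\lambda\E[(X+1)e^X]+\frac C{\lambda^2}\E[X^2e^X]\le Cv_Q.
\]
With Lemma \ref{lem:moments}, the right-hand side of \eqref{eq:mgf} is at most $1+C\gamma b\omega_Q+C\gamma^2v_Qe^{C\gamma^2v_Q}$. To finish, use $1+z+we^w\le e^{z+2w}$ for $z,w\ge0$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{Reduction to testing.} Let $\PP_0,\PP_1$ be mixtures of sample laws on which the target equals $\theta_0$ and $\theta_1$, respectively. Suppose that
\begin{equation}\label{eq:chi}
\E_0(d\PP_1/d\PP_0)^2\le e^{t/2}.
\end{equation}
Then, under one of the component laws, the error is at least $|\theta_1-\theta_0|/2$ with probability greater than $e^{-t}$. Otherwise the event $E=\{|\check\Ss-\theta_0|\ge|\theta_1-\theta_0|/2\}$ would satisfy $\PP_0(E)\le e^{-t}$ and $\PP_1(E)\ge1-e^{-t}$. But Cauchy--Schwarz gives $\PP_1(E)\le e^{-t/4}<1-e^{-t}$ for $t\ge2$. Independent randomization does not affect \eqref{eq:chi}.

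\emph{The family of laws.} If $\Omega=[0,1]^r$, take $f=f_0=1$. If $\Omega=\R^r$, fix a smooth, compactly supported density $f$ that equals $f_0=1/2$ on $[0,1]^r$. Let $\Y$ and $\Z$ be the first coordinate vectors of $\R^p$ and $\R^q$ multiplied by signs $y$ and $z$. Given $\U=u$, let $(y,z)$ have probability $(1+\vartheta(u)yz)/4$. By \eqref{eq:dc}, $\mathcal D^2=\vartheta^2$. Also $\|\W\|^2=9$, and $m=f(w_0+\vartheta w_1)$ for fixed vectors $w_0,w_1$ of norm at most $3$.

Fix a nonzero smooth function $\chi$, compactly supported in $(0,1)^r$, with $|\chi|\le1/4$. For an integer $N\ge1$, an amplitude $0\le\alpha\le N^{-s}$ and signs $\varsigma_j$, take
\[
\vartheta_\varsigma(u)=\alpha\sum_{j\in\{0,\dots,N-1\}^r}\varsigma_j\chi(Nu-j).
\]
Its derivatives of order $\kappa$ are bounded by $CN^{\kappa-s}$ and have Lipschitz constant $CN^{\kappa+1-s}$, with $C$ depending only on $r$ and $s$. They are therefore $(s-\kappa)$-H\"older uniformly in $N$. So all these laws belong to $\Pc(s,M_0)$ for some $M_0=M_0(r,s)$. They satisfy $\Ss=c_\chi\alpha^2$, where $c_\chi=12f_0^5\int\chi^2\in(0,1)$.

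\emph{The first term.} Take $N=1$ and $\varsigma=1$. Compare the amplitudes $\sigma$ and $\sigma-\Delta$, where $\Delta=\min\{\sigma,\sqrt{t/n}\}$, and call the two functions $\vartheta_0,\vartheta_1$. For one observation, the likelihood ratio has second moment
\[
1+\int\frac{(\vartheta_1-\vartheta_0)^2}{1-\vartheta_0^2}f\le1+\frac{\Delta^2}{15}.
\]
Thus \eqref{eq:chi} holds. The targets differ by at least $c_\chi\sigma\Delta=c_\chi\min\{\sigma^2,\sigma\sqrt{t/n}\}$. Using the constant functions $\vartheta_0=\sigma/4$ and $\vartheta_1=(\sigma-\Delta)/4$ instead, for which $\V^2=\vartheta^2$, proves the assertion about DC.

\emph{The second term.} Let $\eta=\min\{\sigma,(\sqrt t/n)^{2s/(4s+r)}\}$, $N=\lceil\eta^{-1/s}\rceil$ and $\alpha=N^{-s}\in[2^{-s}\eta,\eta]$. Let $\PP_0$ correspond to $\vartheta=0$, and let $\PP_1$ be the uniform mixture over $\varsigma$. With independent sign vectors $\varsigma,\varsigma'$ and $\beta=f_0\int\chi^2\le1$,
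\[
\E_0\Big(\frac{d\PP_1}{d\PP_0}\Big)^2
=\E\Big(1+\frac{\beta\alpha^2}{N^r}\sum_j\varsigma_j\varsigma_j'\Big)^n
\le\Big(\cosh\frac{n\alpha^2}{N^r}\Big)^{N^r}
\le\exp\Big(\frac{n^2\alpha^{4+r/s}}2\Big)\le e^{t/2}.
\]
The targets differ by $c_\chi\alpha^2\ge4^{-s}c_\chi\eta^2$. All laws used satisfy $\Ss\le\sigma^2$, and the larger of the two gaps gives \eqref{eq:lower}. \qed

\section{Proof of Theorem \ref{thm:kernel}}\label{app:kernel}

Put $\nu=nh^r\ge1$, $R=12\|G\|^2$, $\hat m(u)=n^{-1}\sum_iK_h(U_i-u)W_i$ and $\bar m=K_h*m$. Then $\Ss_n=n^{-1}\sum_lR(\hat m(U_l))$. Let $\bar\Ss=\int R(\bar m)f$. Symmetry of $K$ and Taylor's formula give $\|\bar m-m\|\le Ch^2$, so $|\bar\Ss-\Ss|\le Ch^2$.

\emph{A bound in mean.} Write
\[
\eta_l=\hat m(U_l)-\bar m(U_l)=\frac1n\sum_i\zeta_{il},\qquad\zeta_{il}=K_h(U_i-U_l)W_i-\bar m(U_l).
\]
All $\zeta_{il}$ have norm at most $Ch^{-r}$. Given observation $l$, those with $i\ne l$ are independent and centered, with second moment at most $Ch^{-r}$. Rosenthal's inequality for independent centered vectors in a Hilbert space \cite{Pin94} states that $\E\|\sum X_i\|^8\le C\{(\sum\E\|X_i\|^2)^4+\sum\E\|X_i\|^8\}$. It gives $\E\|\eta_l\|^8\le C\nu^{-4}$.

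Expand $R$ to first order at $\bar m(U_l)$. The remainder is at most $C(\|\eta_l\|^2+\|\eta_l\|^4)$, which has mean at most $C/\nu$. The terms of order zero form an average of bounded i.i.d.\ variables with mean $\bar\Ss$. The linear terms give $n^{-2}\sum_{i,l}\langle\nabla R(\bar m(U_l)),\zeta_{il}\rangle$, whose diagonal part is at most $C/\nu$ in absolute value. Each off-diagonal summand has mean zero, second moment at most $Ch^{-r}$, and conditional mean bounded by $C$ given either observation. Counting the pairs of summands that share an index bounds the variance of the off-diagonal part by $C(n^{-1}+n^{-2}h^{-r})\le C/n$. Hence
\begin{equation}\label{eq:mean}
\E|\Ss_n-\bar\Ss|\le C(\nu^{-1}+n^{-1/2}).
\end{equation}

\emph{Part (i).} We use a Lipschitz extension, as in \cite{Com15}. Assume $ne^{-\nu}\le1/2$, since otherwise there is nothing to prove. Let $\mathcal G$ be the set of samples with $\max_l\hat f(U_l)\le2M+3$. Given $U_l$, the variable $\nu\hat f(U_l)$ is a sum of independent variables in $[0,1]$, with mean at most $1+M\nu$. So $\E e^{\nu\hat f(U_l)}\le e^{2+2M\nu}$, and $\PP(\mathcal G^c)\le ne^{-\nu}$.

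Take two samples in $\mathcal G$ that differ on an index set $D$, and mark the second by primes. The indices $l\in D$ change $\Ss_n$ by at most $C|D|/n$. For the other indices,
\[
\sum_{l\notin D}\|\hat m(U_l)-\hat m'(U_l)\|\le M\sum_{i\in D}\big(\hat f(U_i)+\hat f'(U_i')\big)\le C|D|.
\]
Since $R$ is Lipschitz on bounded sets, $\Ss_n$ is $(C/n)$-Lipschitz on $\mathcal G$ for the Hamming distance. Let $\Ss_n^*$ be its McShane extension to all samples, which has the same Lipschitz constant. McDiarmid's inequality gives
\[
\PP\big(|\Ss_n^*-\E\Ss_n^*|>C\sqrt{t/n}\big)\le2e^{-2t}\le e^{-t}.
\]
This bound with $t=2$, the event $\mathcal G$, and the event $|\Ss_n-\bar\Ss|\le4\E|\Ss_n-\bar\Ss|$ fail with total probability at most $e^{-2}+1/2+1/4<1$. At a sample where all three hold, \eqref{eq:mean} gives $|\E\Ss_n^*-\bar\Ss|\le C(\nu^{-1}+n^{-1/2})$. Part (i) follows.

\emph{Part (ii).} Here $\bar m=(K_h*f)\E\W$. If $\Y$ and $\Z$ are dependent, then $\V^2>0$, and a Gaussian integral gives
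\[
\Ss-\bar\Ss=12\V^2(2\pi)^{-2r}\big\{5^{-r/2}-(1+h^2)^{-3r/2}(5+h^2)^{-r/2}\big\}\ge ch^2.
\]
The claim follows from \eqref{eq:mean} and Markov's inequality.

If they are independent, then $G(\bar m)=0$. Hence $\E\Ss_n^2\le C\E(\|\eta_1\|^4+\|\eta_1\|^8)\le C\nu^{-2}$. Put $w_i=K_h(U_i-U_1)/n$. As in Proposition \ref{prop:matrix}, $G(\hat m(U_1))=\sum_{i,j}L(w,w)_{ij}\,\phi_i\otimes\psi_j$, where $\phi_i,\psi_j$ are the centered features of Appendix \ref{app:dc}. These tensors are independent of the weights and orthogonal in $L^2$, and they have the same positive $L^2$ norm. Keeping only the diagonal entries with $i\ge2$,
\[
\E\Ss_n\ge c\sum_{i\ge2}\E\Big[w_i^2\Big(\sum_{j\ne1,i}w_j\Big)^2\Big].
\]
Given $U_1=u$ with $|u|\le1$, the weights $w_2,\dots,w_n$ are independent, with $\E w_i\ge c/n$ and $\E w_i^2\ge c/(n\nu)$. Thus $\E\Ss_n\ge c/\nu$. The Paley--Zygmund inequality now gives $\PP(\Ss_n\ge\frac12\E\Ss_n)\ge(\E\Ss_n)^2/(4\E\Ss_n^2)\ge c$. \qed

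\end{document}
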